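# Quantized peaks of the Bayes specific heat and their rounding by observation noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes specific heat, the posterior variance of the log-likelihood, often peaks when data become fine enough to reveal a new structure. We ask which heights these peaks can have. We consider analytic regression models with a compactly supported subanalytic prior, fixed design points, and Gaussian noise of known variance. The ground truth moves along an analytic curve $w_0(\delta)$ in the model, with $\delta\to0$. For almost every realization of the noise, the supremum of the specific heat over the noise level has one of three forms. It is bounded, or asymptotic to $\frac14(Q\log\delta^{-1})^2$ with $Q$ a positive rational, or asymptotic to $\frac14(Q\log\log\delta^{-1})^2$ with $Q$ a positive integer. This quantization can fail without noise. Averaging over the noise lowers the exponent of a diverging peak from $2$ to $3/2$. We also solve the noise-free example of two merging Gaussian components studied by Tokuda, Nagata, and Okada. With their unbounded prior, the peak has height $\sim4\log^2\delta^{-1}$ and lies where Bayesian model selection switches. With that prior truncated to a large box, it has height $\sim\frac14(\log\log\delta^{-1})^2$ and comes much earlier.

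## I. Introduction

A data set supports only a limited amount of detail. As the data improve, the posterior may leave a crude description with a large prior volume for an accurate one with a small volume. Such a change is commonly called a phase transition [1–3].

Tokuda, Nagata, and Okada [4] followed these changes in nonlinear regression through the Bayes specific heat, viewed as a function of the fineness $\kappa$ of the observations. For two Gaussian components centered at $\pm\delta$, they computed ridge lines of the specific heat in the $(\kappa,\delta)$ plane. They observed that Bayesian model selection (BMS) changes its choice near these lines. Imai [5] used the same variance to estimate the real log canonical threshold, and Plummer [6] has proposed its peaks as indicators of structural change in singular models.

The height of such a peak lies outside the usual asymptotic theory. Singular learning theory expands the free energy as $\kappa\to\infty$ for a fixed ground truth [1]. Transitions are then located by comparing truncated expansions at finite $\kappa$ [3]. Watanabe and Amari [7] let the truth approach a singularity of a layered model, in the regime where its Kullback distance is of order $1/\kappa$. To our knowledge, the possible peak heights have not been determined.

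Three questions arise. First, which divergences can a model with finitely many parameters produce as its ground truth degenerates? Second, do noisy data show the same peak as the noise-free scaling function of Ref. [4]? Third, must the ridge line follow the BMS boundary?

Here we answer the first two questions for analytic models with compactly supported priors, along analytic curves of ground truths (Theorems 1 and 2). We answer the third in the example of Ref. [4], where the answer depends on the tails of the prior (Theorem 3).

We use three established ideas. Two coexisting phases give a peak equal to a quarter of the squared latent heat [8,9]. Quenched disorder can round a first-order transition [10,11]. Volumes of subanalytic families are built from powers and logarithms [12,13]. The proofs are in the appendices.

## II. Statistical ensemble along a curve of ground truths

Fix design points $x_1<\dots<x_n$ and observe
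$$Y_i=f(x_i;w_0)+\beta^{-1/2}\xi_i,\qquad \xi\sim\mathcal N(0,I_n).$$
The fineness is $\kappa=n\beta$. Put $u(w)=n^{-1/2}\big(f(x_i;w)-f(x_i;w_0)\big)_{i=1}^n$. With prior density $\varphi$ and the true $\beta$, the posterior is proportional to $e^{-H}\varphi$, where
$$H=\frac\kappa2\|u\|^2-\sqrt\kappa\,\xi\cdot u .$$
We write $\langle\cdots\rangle$ for the posterior average and $[\cdots]$ for the average over $\xi$. The Bayes specific heat is
$$C=\langle H^2\rangle-\langle H\rangle^2 .$$
We hold $n$ and $\xi$ fixed when $\kappa$ and $w_0$ vary.

Let $\Lambda$ be the value of $C$ at $\xi=0$. In statements about $\Lambda$, we also allow the window norm
$$\|u\|^2=\frac1{x_n-x_1}\int_{x_1}^{x_n}\big(f(x;w)-f(x;w_0)\big)^2dx,$$
which gives the scaling function of Ref. [4].

Unless stated otherwise, we assume the following.

- The density $\varphi$ is bounded and subanalytic, with compact support $W\subset\mathbb R^d$.
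- The model $f$ is real analytic near $[x_1,x_n]\times W$.
- The ground truth $w_0(\delta)$ is analytic at $\delta=0$ and lies in $W$ for small $\delta\ge0$.

Subanalytic always means globally subanalytic. An analytic density restricted to a box is an example. All limits are taken as $\delta\to0^+$. The symbols $\lesssim$ and $\asymp$ hide constant factors, and $A$ denotes a positive constant that may change between lines.

## III. Phases and their entropies

Let $V(t)$ be the prior probability of $\|u\|^2\le t$. For rational $\alpha$ and $\tau>0$,
$$V(\tau\delta^\alpha)\asymp\delta^{q}\log^{m}(1/\delta),\qquad q\in\mathbb Q,\quad m\in\mathbb Z_{\ge0}. \tag{1}$$
The pair $(q,m)$ is a step function of $\tau$. It jumps, meaning that its left and right limits differ, at only finitely many $(\alpha,\tau)$ (see Appendix A). Define
$$\ell=\begin{cases}\log(1/\delta)&\text{if }q\text{ jumps somewhere},\\ \log\log(1/\delta)&\text{if only }m\text{ jumps},\\ 1&\text{if neither jumps.}\end{cases}$$

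All three cases occur. A linear model with a uniform prior on a box has $\ell=1$, and Sec. V gives the second case. For the first, take $u=(w_1w_2^2-\delta,\,w_1w_2^4-\delta)$ with the uniform prior on $[0,1]^2$. Then $V(\tau\delta^2)$ is of order $\delta$ for small $\tau$ and $\delta^{1/2}$ for large $\tau$.

Suppose that $\ell\to\infty$. Call $\alpha$ *critical* if the exponent that defines $\ell$ jumps there, say at $\tau_1<\dots<\tau_N$, and put $\tau_0=0$. Let $\mu$ be the prior law of $v=\delta^{-\alpha/2}u$, divided by $V(\tau_1\delta^\alpha/2)$. For a bounded semialgebraic set $B$, put
$$\sigma(B)=\lim\ell^{-1}\log\mu(B)\in[-\infty,\infty).$$

Phase $j$ has *energy* $\tau_j$ and *entropy* $\sigma_j=\sigma(\{\|v\|^2\le\tau\})$, with $\tau$ slightly above $\tau_j$. Thus $0=\sigma_0<\dots<\sigma_N$. By Eq. (1), the entropies are rational if $\ell=\log(1/\delta)$ and integers if $\ell=\log\log(1/\delta)$.

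The noise acts on phase $j$ through
$$K_j=\{v:\ \|v\|^2=\tau_j,\ \sigma(B)\ge\sigma_j\text{ for every ball }B\text{ centered at }v\},$$
$$h_j(\xi)=\max_{v\in K_j}\xi\cdot v .$$
The set $K_j$ is compact and nonempty (see Appendix B).

Take the upper convex hull of the points $(\tau_j,\sigma_j+\epsilon h_j(\xi))$ for sufficiently small $\epsilon>0$. We call a pair $i<k$ of consecutive vertices an *edge*. Its *rise* is $\sigma_k-\sigma_i$, and its *critical fineness* is
$$\kappa_*=2s_*\ell\,\delta^{-\alpha},\qquad s_*=\frac{\sigma_k-\sigma_i}{\tau_k-\tau_i}. \tag{2}$$

## IV. Scaling relations at the peak

**Theorem 1 (quantization).** Assume the conditions of Sec. II. If $\ell=1$, then $\sup_\kappa\Lambda$ is bounded, and so is $\sup_\kappa C$ for each $\xi$. If $\ell\to\infty$, the following hold for almost every $\xi$.

(a) Let $\alpha$ be critical and $\kappa\asymp\ell\delta^{-\alpha}$. Every limiting posterior law of $\|v\|^2$ is supported on a single $\tau_j$ or on the two ends of an edge.

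(b) Each edge gives a peak of height $\big(\frac14(\sigma_k-\sigma_i)^2+o(1)\big)\ell^2$ at some $\kappa\sim\kappa_*$. If every ratio $\kappa/\kappa_*$ stays away from $1$, then $C=o(\ell^2)$.

(c) Let $Q=Q(\xi)$ be the largest rise among the edges of all critical $\alpha$. Then
$$\sup_{\kappa>0}C=\Big(\frac{Q^2}4+o(1)\Big)\ell^2. \tag{3}$$
Here $Q$ is a positive rational if $\ell=\log(1/\delta)$, and a positive integer if $\ell=\log\log(1/\delta)$.

Without noise, $\sup_\kappa\Lambda\asymp\ell^2$ whenever $\ell\to\infty$. Statements (a)–(c) hold for $\Lambda$, with $h_j=0$, if no three points $(\tau_j,\sigma_j)$ of the same $\alpha$ are collinear.

The proof is in Appendix B. Statement (a) is a phase rule: noise removes every triple point, with no genericity assumption on the model or the curve.

The noise cannot be omitted. Take two independent copies of the model in Theorem 3(b) below, on $n$ points each. Specific heats add, so $\sup_\kappa\Lambda\sim\ell^2/2$, which would require $Q=\sqrt2$. With noise, $Q$ is a positive integer and additivity gives $Q^2\le2$. The height is therefore $\ell^2/4$ to leading order.

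The noise also moves each peak by a relative amount of order $\ell^{-1/2}$. This changes the order of the averaged peak.

**Theorem 2 (rounding).**

(a) For every regression model and every proper prior, with no analyticity or compactness assumption,
$$[C]\le A\sqrt n\,(n+\mathcal F)^{3/2},\qquad \mathcal F=-\log\int e^{-\kappa\|u\|^2/2}\varphi\,dw,$$
where $A$ is an absolute constant.

(b) Assume the conditions of Sec. II and $\ell\to\infty$. Then
$$\sup_{\kappa>0}\,[C]\asymp\ell^{3/2}.$$

(c) In the setting of (b), fix a critical $\alpha$ and a number $s_*>0$ for which $\sigma_j-s_*\tau_j$ has several maximizers. Among these, let $j(\zeta,\xi)$ maximize $\sqrt{2s_*}\,h_j(\xi)-\zeta s_*\tau_j$, and put $\Theta(\zeta)=[\tau_{j(\zeta,\xi)}]$. For every fixed $\zeta\ne0$,
$$\ell^{-3/2}[C]\to-s_*\Theta'(\zeta)\qquad\text{at }\ \kappa=2s_*\ell\delta^{-\alpha}\big(1+\zeta\ell^{-1/2}\big). \tag{4}$$

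The proof is in Appendix C. Thus almost every data set has a peak higher, by a factor of order $\sqrt\ell$, than every point of the averaged curve.

## V. Ridge line of two merging Gaussian components

The example of Ref. [4] is
$$f^K(x;w)=\sum_{k=1}^Ka_ke^{-b_k(x-c_k)^2/2},\qquad \varphi\propto\prod_ke^{-a_k/10-b_k/10-c_k^2/50},$$
with $a_k,b_k>0$. The ground truth has two components $(a,b,c)=(5,10,\pm\delta)$. We compare this *full prior* with its truncation to a box
$$0\le a_k\le a_+,\qquad b_-\le b_k\le b_+,\qquad |c_k|\le c_+,$$
where $a_+>10$, $0<b_-<10<b_+$, and $c_+>0$ are arbitrary.

Let $g(x)=10e^{-5x^2}$ and $\mathcal P_k=\operatorname{span}(g,g',\dots,g^{(k)})$. For $k=2,3$, let $D_k>0$ be the distance from $g^{(4)}/12$ to $\mathcal P_k$. Define
$$\kappa_{\rm c}=\frac{8\log(1/\delta)}{D_2^2\,\delta^8},\qquad \kappa_{\rm r}=\frac{2\log\log(1/\delta)}{D_3^2\,\delta^8}.$$
The power $\delta^{-8}$ reflects the known fourth-order degeneracy of location-scale Gaussian mixtures [14]. Let $Z^{(K)}=\int e^{-\kappa\|u\|^2/2}\varphi\,dw$ for the model $f^K$, with $u$ measured from the two-component truth.

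**Theorem 3.** Consider the noise-free problem in the window norm, and let $\Lambda$ refer to $f^2$. For either prior, BMS switches at $\kappa_{\rm c}$ in the following sense. At $\kappa=\lambda\kappa_{\rm c}$, the Bayes factor $Z^{(2)}/Z^{(1)}$ tends to $0$ for fixed $0<\lambda<1$, and to $\infty$ for fixed $\lambda>1$.

(a) For the full prior, $\sup_\kappa\Lambda\sim4\log^2(1/\delta)$, and the peak lies at $\kappa\sim\kappa_{\rm c}$.

(b) For the truncated prior, $\sup_\kappa\Lambda\sim\frac14\ell^2$ with $\ell=\log\log(1/\delta)$. The peak lies at $\kappa\sim\kappa_{\rm r}$, where $Z^{(2)}/Z^{(1)}=\delta^{4+o(1)}$.

For the truncated prior and any sufficiently large fixed number of equally spaced points, the height and position in (b) also hold for $\Lambda$ and, almost surely, for $C$. Here $D_3$ is computed in the sampled norm. In this case, for fixed $\zeta\neq0$,
$$[C]\sim\frac{\ell^{3/2}}{2\sqrt\pi}\,e^{-\zeta^2/4}\qquad\text{at }\ \kappa=\kappa_{\rm r}\big(1+\zeta\ell^{-1/2}\big). \tag{5}$$

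The proof, in Appendices D and E, explains the difference between the priors. Under the full prior, one component can leave the window at a cost of only $\delta^{o(1)}$ in prior mass. The coarse phase of $f^2$ then imitates $f^1$, so the internal transition and the BMS transition agree. In a box this escape is impossible, and the coarse phase exceeds the fine phase in volume only by a factor $\log(1/\delta)$. The posterior of $f^2$ then leaves its coarse phase while BMS still strongly prefers $f^1$.

## VI. Discussions

A degenerating ground truth supplies a limit in which the transitions of a fixed analytic model can become sharp. The role of system size is played by $\log(1/\delta)$ or $\log\log(1/\delta)$, and the rise of an edge is the latent heat in these units. Theorem 3 confirms, as $\delta\to0$, the agreement between the ridge line and the BMS boundary seen in Ref. [4]. It also shows that truncating the prior destroys this agreement, however large the box.

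The results have limits. Theorem 1 describes the peaks of leading order and does not exclude lower ones. The noisy statements keep $n$ fixed, and Theorem 3(a) is proved only without noise. Finally, $\log\log(1/\delta)$ grows so slowly that Theorem 3(b) should not be read as a numerical prediction at moderate separations.

## Appendix A: Structure of the prior volume

We use the subanalytic preparation theorem ([15]; see [13, Theorem 2.4]). Given finitely many subanalytic functions of $(x,y)$, with $y$ real, their domain splits into finitely many graphs and bands over subanalytic bases. Each band has a subanalytic center $\theta(x)$ whose graph misses it. On the band, each function equals $a(x)|y-\theta(x)|^r$ times a factor $\asymp1$, with $a$ subanalytic and $r$ rational.

We also use the Puiseux expansion. A positive subanalytic function of $\delta$ equals $\tau\delta^\alpha(1+O(\delta^b))$, with $\alpha$ rational and $\tau,b>0$.

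Call a function a *log-sum* if it is a finite sum of terms $g_0\prod_j\log g_j$, with $g_0\ge0$ and $g_j\ge2$ subanalytic. A piecewise log-sum is a log-sum, since $g_0$ may be extended by $0$ and $g_j$ by $2$. The next lemma is a subtraction-free variant of the theorem of Comte, Lion, and Rolin [12].

**Lemma.** The prior mass of a subanalytic family of sets is comparable to a log-sum in the parameters.

*Proof.* Integrate one coordinate of $w$ at a time. All these integrals are finite, so it suffices to integrate one term over one bounded band. Taking $|y-\theta|$ as the variable, we may assume
$$0\le y_-<y<y_+,\qquad g_0\asymp a_0y^r,\qquad g_j\asymp a_jy^{r_j}\ge2 .$$
Where $y_+\le2y_-$, the integral is comparable to $y_+-y_-$ times the value at $y_+$. Elsewhere, write
$$\log(a_jy^{r_j})=\begin{cases}\log(a_jy_-^{r_j})+r_j\log(y/y_-),&r_j>0,\\ \log(a_jy_+^{r_j})+|r_j|\log(y_+/y),&r_j\le0.\end{cases}$$
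Expanding the product gives nonnegative terms. Each is a log-sum in $x$ times
$$\int_{y_-}^{y_+}y^r\log^i\frac y{y_-}\,\log^k\frac{y_+}y\,dy\asymp\begin{cases}y_+^{r+1}\log^i(y_+/y_-),&r>-1,\\ \log^{i+k+1}(y_+/y_-),&r=-1,\\ y_-^{r+1}\log^k(y_+/y_-),&r<-1.\end{cases}$$
Where $y_-=0$ and $a_0\ne0$, we necessarily have $i=0$ and $r>-1$, and the integral is comparable to $y_+^{r+1}$. ∎

For families depending on $\delta$ alone, the lemma gives Eq. (1) and the existence of $\sigma(B)$. When $\sigma(B)$ is finite, it also gives $\log\mu(B)=\sigma(B)\ell+O(\log\ell)$.

Now let $\tilde V(t)$ be $V(t)$, or the prior mass of $\{\|u\|^2\le t,\ v\in B\}$ for a fixed ball $B$. Prepare all functions in its log-sum with respect to $t$. For small $\delta$, the bands are bounded by finitely many subanalytic functions of $\delta$. We call these *walls* and count $0$ among them.

If $[t,t']$ lies at distance $\rho>0$ from the walls, then $|t-\theta|$ changes on it by a factor of at most $1+(t'-t)/\rho$. Hence
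$$\tilde V(t')\le A\big(1+(t'-t)/\rho\big)^A\,\tilde V(t). \tag{A1}$$
This has three consequences.

1. The pair $(q,m)$ can jump only where $\tau\delta^\alpha$ is the leading term of a wall.

2. We have
$$\sup_{t>0}\log\frac{V(2t)}{V(t)}\le A\ell. \tag{A2}$$
If $[t/2,4t]$ contains no wall, this follows from Eq. (A1). Otherwise $t\asymp\delta^\alpha$ for one of finitely many $\alpha$, and it follows from Eq. (1) and monotonicity.

3. Let $\ell\to\infty$, and fix $\tau\ge0$ and a sufficiently small $\eta>0$. Then $\tilde V$ changes by a factor $\ell^{O(1)}$ between $(\tau+1/\ell)\delta^\alpha$ and $(\tau+\eta)\delta^\alpha$. The same holds to the left of $\tau>0$. Indeed, each wall divided by $\delta^\alpha$ either diverges or converges at a rate $\delta^b\ll1/\ell$.

## Appendix B: Derivation of the quantization

**Moments.** Put $X=\kappa\|u\|^2/2$. Then
$$|H-X|\le\|\xi\|\sqrt{2X}\le X/2+\|\xi\|^2. \tag{B1}$$
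Let $\Gamma=A\ell+2\|\xi\|^2$, with $A\ge1$ as in Eq. (A2). Comparison with the set $\{X\le\Gamma\}$ bounds the posterior probability of $\{2^i\Gamma<X\le2^{i+1}\Gamma\}$ by
$$\exp\big(-\Gamma(2^{i-1}-i-7/2)\big). \tag{B2}$$
Summing over $i\ge4$ gives, for each fixed $k>0$ and uniformly in $\kappa$,
$$\langle X^k\rangle\lesssim(\ell+\|\xi\|^2)^k. \tag{B3}$$
This settles the case $\ell=1$. From now on, $\ell\to\infty$.

**Noncritical fineness.** Fix $\xi$. Suppose that, along a sequence, $\kappa\delta^\alpha/\ell$ tends to $0$ or $\infty$ for every critical $\alpha$. By Eqs. (1) and (A1),
$$\log\frac{V(A\ell/\kappa)}{V(\eta\ell/\kappa)}=o(\ell)$$
for all fixed $0<\eta<A$. Comparing $\{2\eta\ell\le X\le A\ell\}$ with $\{X\le\eta\ell\}$ shows that the former has vanishing posterior probability. Equations (B1) and (B3) then give $C=o(\ell^2)$.

By passing to subsequences, it remains to treat $\kappa=2s\ell\delta^{-\alpha}$, with $\alpha$ critical and $s$ in a compact subset of $(0,\infty)$. In this range,
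$$H=s\ell\|v\|^2-\sqrt{2s\ell}\,\xi\cdot v .$$

**Reduction to finitely many phases.** Put $\tau_{N+1}=\infty$. By consequence 3 of Appendix A,
$$\log\mu\{\|v\|^2\le\tau\}=\sigma_j\ell+O(\log\ell) \tag{B4}$$
uniformly for bounded $\tau\in[\tau_j+1/\ell,\ \tau_{j+1}-1/\ell]$. Define
$$S_j=\{\tau_j-\ell^{-1}\le\|v\|^2\le\tau_j+\ell^{-1/3}\},\qquad Z_j=\int_{S_j}e^{-H}d\mu,\qquad P_j=\frac{Z_j}{\sum_iZ_i}.$$

Suppose that $\|\xi\|\le\ell^{1/7}$. For bounded $v$, the noise term in $H$ is then $o(\ell^{2/3})$. By Eq. (B4), any fixed bounded part of the gap following $S_j$ has weight at most $Z_j\exp(-\ell^{2/3}/A)$. Equation (B2) controls large $v$. Since $H=s\ell\tau_j+O(\ell^{2/3})$ on $S_j$, we obtain
$$\sqrt C=s\ell\sqrt{\mathcal V}+O(\ell^{2/3}),\qquad \mathcal V=\sum_{i<j}P_iP_j(\tau_j-\tau_i)^2. \tag{B5}$$

**Free energy of a phase.** Each $K_j$ is closed, and $K_0=\{0\}$. Suppose that $K_j$ were empty for some $j\ge1$. Then finitely many open balls with $\sigma(B)<\sigma_j$ would cover the sphere $\|v\|^2=\tau_j$. Together with an inner ball, they would cover a ball of entropy $\sigma_j$. This is impossible, because $\sigma$ of a finite union is the maximum over its members.

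We claim that, uniformly for bounded $\xi$,
$$\log Z_j=\ell(\sigma_j-s\tau_j)+\sqrt{2s\ell}\,h_j(\xi)+o(\sqrt\ell). \tag{B6}$$

For the upper bound, cover the sphere by finitely many open balls of two kinds. Balls of the first kind have $\sigma(B)<\sigma_j$. Balls of the second kind have radius $\epsilon$ and center in $K_j$. For small $\delta$, they cover $S_j$. The first kind contribute less than the claimed value by a factor exponentially small in $\ell$. On the second kind, $\xi\cdot v\le h_j(\xi)+\epsilon\|\xi\|$, and Eq. (B4) bounds the mass of $S_j$.

For the lower bound, let $B$ have radius $\epsilon$ and center in a finite $\epsilon$-net of $K_j$. For each $\eta>0$, the set $B\cap\{\|v\|^2\le\tau_j+\eta\}$ contains a ball with the same center. Its entropy is therefore at least $\sigma_j$. Consequence 3 of Appendix A gives
$$\log\mu\big(B\cap\{\|v\|^2\le\tau_j+1/\ell\}\big)\ge\sigma_j\ell-O(\log\ell).$$
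By Eq. (B4), only an exponentially small fraction of this mass lies outside $S_j$. On one of these balls, $\xi\cdot v\ge h_j(\xi)-2\epsilon\|\xi\|$. Letting $\epsilon\to0$ proves Eq. (B6).

**Absence of triple points.** For distinct $i,j,k$, write $\tau_j=\lambda\tau_i+(1-\lambda)\tau_k$. We claim that, for almost every $\xi$,
$$\Delta h:=h_j-\lambda h_i-(1-\lambda)h_k\ne0. \tag{B7}$$
After relabeling, $0<\lambda<1$. Each $h_i$ is convex. At its points of differentiability, $\nabla h_i\in K_i$, so $\|\nabla h_i\|^2=\tau_i$.

The gradient of a Lipschitz function vanishes almost everywhere on its zero set. If the zero set of $\Delta h$ had positive measure, we would therefore find a point where
$$\tau_j=\|\lambda\nabla h_i+(1-\lambda)\nabla h_k\|^2<\lambda\tau_i+(1-\lambda)\tau_k .$$
The inequality is strict because the two gradients have different lengths. This contradiction proves Eq. (B7).

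**Conclusion.** Fix $\xi$ satisfying Eq. (B7) for all triples. Suppose that $P_i$ and $P_k$ have positive limits along a subsequence. Equation (B6) forces $s\to s_*$, with $s_*$ as in Eq. (2). For any other $j$, it gives
$$\log Z_j-\lambda\log Z_i-(1-\lambda)\log Z_k=\ell\,\Delta\sigma+\sqrt{2s\ell}\,\Delta h+o(\sqrt\ell), \tag{B8}$$
where $\Delta\sigma=\sigma_j-\lambda\sigma_i-(1-\lambda)\sigma_k$.

The left side equals $\log(Z_j/Z_i)+O(1)$ and is bounded above. The right side diverges by Eq. (B7), so it tends to $-\infty$. Hence $P_j\to0$, and $\Delta\sigma+\epsilon\Delta h<0$ for small $\epsilon>0$. Thus $(i,k)$ is an edge, which proves (a). By Eq. (B5),
$$C/\ell^2=P_iP_k(\sigma_k-\sigma_i)^2+o(1)\le Q^2/4+o(1).$$
If only one $P_j$ has a positive limit, then $C=o(\ell^2)$.

Conversely, let $(i,k)$ be an edge. By Eq. (B6) and continuity, $Z_i=Z_k$ at some $s=s_*+o(1)$. Equation (B8) then gives $P_i,P_k\to1/2$. This proves (b) and (c).

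Without noise, Eq. (B6) with $h_j=0$ follows directly from Eq. (B4), in either norm. If no three points are collinear, the condition $\Delta\sigma\ne0$ replaces Eq. (B7). In general, $P_0\to0$ for small fixed $s$ and $P_0\to1$ for large fixed $s$. Choosing $s$ with $P_0=1/2$ gives $\Lambda\gtrsim\ell^2$, and Eq. (B3) gives the upper bound. ∎

## Appendix C: Derivation of the rounding

**A divergence inequality.** Put $U=\sqrt\kappa\,u$, so that $X=\|U\|^2/2$. For any two vectors,
$$\begin{aligned}(U-U')\cdot(\|U\|^2U-\|U'\|^2U')&=(X+X')\|U-U'\|^2+2(X-X')^2\\&\ge3(X-X')^2,\end{aligned}$$
where the last step is the Cauchy–Schwarz inequality. Averaging over two independent posterior samples gives
$$3\operatorname{Var}X\le\operatorname{div}_\xi\langle\|U\|^2U\rangle .$$
Since $C\le2\operatorname{Var}X+4\|\xi\|^2\langle X\rangle$, Gaussian integration by parts yields
$$[C]\lesssim\big[\|\xi\|\langle X^{3/2}\rangle+\|\xi\|^2\langle X\rangle\big]. \tag{C1}$$

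For an arbitrary prior, Eq. (B1) and Jensen's inequality give
$$\int e^{-H}\varphi\,dw\ge e^{-\|\xi\|^2-3\mathcal F/2},\qquad \langle e^{X/2}\rangle\le e^{2\|\xi\|^2+3\mathcal F/2}.$$
Hence $\langle X^k\rangle\lesssim(1+\|\xi\|^2+\mathcal F)^k$. This justifies the integration by parts and proves (a).

Under the conditions of Sec. II, repeat the integration by parts with the weight $1+\|\xi\|^2$ and use Eq. (B3). Uniformly in $\kappa$, we obtain
$$[(1+\|\xi\|^2)C]\lesssim\ell^{3/2}. \tag{C2}$$
This gives the upper bound in (b).

**The profile.** Let $s=s_*(1+\zeta\ell^{-1/2})$. By Eq. (B3), the region $\|\xi\|>\ell^{1/7}$ is negligible. Minkowski's inequality and Eqs. (B5) and (C2) give
$$[C]^{1/2}=s\ell[\mathcal V]^{1/2}+O(\ell^{2/3}),\qquad [(1+\|\xi\|^2)\mathcal V]\lesssim\ell^{-1/2}. \tag{C3}$$

Put $\bar\tau=\sum_jP_j\tau_j$ and $m_j=\ell^{-1/2}\,\xi\cdot\nabla_\xi\log Z_j$. Then $|m_j|\lesssim\|\xi\|$, and
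$$\xi\cdot\nabla_\xi\bar\tau=\sqrt\ell\sum_{i<j}P_iP_j(\tau_j-\tau_i)(m_j-m_i). \tag{C4}$$
Convexity of $\log Z_j$ in $\xi$ gives
$$\log\frac{Z_j(\xi)}{Z_j(0)}\le\sqrt\ell\,m_j\le\log\frac{Z_j(2\xi)}{Z_j(\xi)} .$$
Since $h_j$ is positively homogeneous, Eq. (B6) implies that $m_j\to\sqrt{2s_*}\,h_j$ uniformly on bounded sets.

For bounded $\xi$, the terms of Eq. (C4) with $P_iP_j<\exp(-\ell^{1/4})$ are negligible. For the other terms, Eq. (B6) shows that both indices maximize $\sigma_j-s_*\tau_j$ and that
$$m_j-m_i=\zeta s_*(\tau_j-\tau_i)+o(1).$$
By Eq. (C3), the region $\|\xi\|>M$ contributes $O(1/M)$ to the averages of Eq. (C4) and of $\sqrt\ell\,\mathcal V$. Letting $M\to\infty$ and integrating by parts, we obtain
$$\zeta s_*\sqrt\ell\,[\mathcal V]+o(1)=[\xi\cdot\nabla_\xi\bar\tau]=[(\|\xi\|^2-n)\bar\tau].$$

For $\zeta\ne0$, each ray from the origin contains only finitely many ties in the definition of $j(\zeta,\xi)$. Hence $\bar\tau\to\tau_{j(\zeta,\xi)}$ almost everywhere.

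By homogeneity, $\Theta(\zeta/\lambda)=[\tau_{j(\zeta,\lambda\xi)}]$ for $\lambda>0$. Differentiating the Gaussian density at $\lambda=1$ shows that $\Theta$ is differentiable at $\zeta$, with
$$-\zeta\Theta'(\zeta)=[(\|\xi\|^2-n)\tau_{j(\zeta,\xi)}].$$
Thus $\sqrt\ell\,[\mathcal V]\to-\Theta'(\zeta)/s_*$, and Eq. (C3) proves (c).

Finally, let $i<k$ be the smallest and largest maximizers of $\sigma_j-s_*\tau_j$. Then $\Theta(+\infty)=\tau_i$. For $\xi$ near a point of $K_k$, we have $h_k>h_i$, so $\Theta(\zeta)>\tau_i$ for small $\zeta>0$. Hence $\Theta'(\zeta)<0$ for some $\zeta>0$. This gives the lower bound in (b). ∎

## Appendix D: Prior volume of two Gaussian components in a box

Put $\mathcal A=g^{(4)}/12+\mathcal P_3$. We prove three estimates, in the window norm or in the sampled norm with $n$ large.

**(D1)** For $\epsilon\le1$, $V(\epsilon^2)\lesssim\epsilon^4\log^2(2/\epsilon)$. For fixed $\theta>D_3$, the reverse bound holds when $\theta\delta^4\le\epsilon\le1$.

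**(D2)** Fix a bounded set at positive distance from $\mathcal A$. The prior probability that $u/\delta^4$ lies in it is $O(\delta^{16}\log(1/\delta))$.

**(D3)** For some $\theta_0>0$ and all $\epsilon\le\theta_0\delta^4$, $V(\epsilon^2)\asymp\epsilon^5\delta^{-4}\log(1+\epsilon\delta^{-5})$.

These estimates show that there is exactly one jump. It has $\alpha=8$, $\tau_1=D_3^2$, $\sigma_1=1$, and $\ell=\log\log(1/\delta)$. By (D2), $K_1$ consists of the point of $\mathcal A$ nearest the origin. Theorem 1 then gives the height and position in Theorem 3(b). Moreover, $s_*\Theta(\zeta)=\Pr\{\mathcal N(0,2)>\zeta\}$, so Eq. (4) gives Eq. (5). The Bayes factor is computed in Appendix E.

**Reduction to cumulants.** Let $\mathcal G$ be the Hilbert space of holomorphic functions on $|\operatorname{Im}x|<1$ that are square integrable with weight $e^{|\operatorname{Re}x|}$. The map $(w,w_0)\mapsto u=f^2(\cdot;w)-f^2(\cdot;w_0)$ is analytic into $\mathcal G$.

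By resolution of singularities [16], $W\times W$ is covered by finitely many analytic images of closed cubes on which $\|u\|_{\mathcal G}^2$ is an even monomial times a positive unit. On each cube, $u$ divided by the square root of that monomial is bounded, so $u$ is divisible by it. The quotient is analytic and nowhere zero. This is the standard-form argument of Ref. [1]. It shows that all directions $u/\|u\|_{\mathcal G}$ lie in one compact subset of the unit sphere.

The moments $\int_{\mathbb R}x^ju\,dx$ are continuous on $\mathcal G$ and determine $u$. The window norm is a continuous norm on $\mathcal G$. The sampled norms converge to it uniformly on the unit ball, by Cauchy's estimates. Compactness therefore gives a fixed $J\ge5$ such that
$$\|u\|\asymp\|u\|_{\mathcal G}\asymp\max_{j\le J}\Big|\int_{\mathbb R} x^ju\,dx\Big| .$$

Define cumulants by $\log\int f^2(x;w)e^{tx}dx=\sum_{j\ge0}k_jt^j/j!$, and put $\Delta k_j=k_j(w)-k_j(w_0)$. Moments and cumulants are locally bi-Lipschitz functions of each other when the total mass is positive. Hence, whenever either side is small,
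$$\|u\|\asymp\max_{j\le J}|\Delta k_j|. \tag{D4}$$

**Coordinates.** Let $p$ be the fraction of the mass in the first component. Put
$$r=p(1-p),\quad \nu=1-2p,\quad y=c_1-c_2,\quad z=b_1^{-1}-b_2^{-1}+\nu y^2/3 .$$
In the coordinates $(k_0,k_1,k_2,p,y,z)$, the prior density is $\asymp1$ where the mass is $\asymp1$. The box contains all points with $(k_0,k_1,k_2)$ near the values for $g$, $0\le p\le1$, and $y,z$ small.

For $j\ge3$, the $k_j$ come from expanding $\log\big(1-p+p\,e^{yt+(b_1^{-1}-b_2^{-1})t^2/2}\big)$, as in the classical method of moments [17]. Each $k_j/r$ is a polynomial in $p,y,z$. It is homogeneous of degree $j$ when $y$ and $z$ have weights $1$ and $2$. In particular,
$$k_3=3ryz,\qquad k_4=r\big(3z^2+4\nu y^2z-\tfrac23(1-r)y^4\big),$$
$$k_5|_{z=0}=-\tfrac23r\nu(1-2r)y^5 .$$
The truth has $p=1/2$, $|y|=2\delta$, and $z=0$. Thus $k_3(w_0)=0$, $k_4(w_0)=-2\delta^4$, and $k_j(w_0)=O(\delta^j)$ for $j\ge5$.

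Put $T=r(z^2+y^4)$. The variables $y,z$ are bounded, and $\min(rz^2,ry^4)\le ry^2|z|\lesssim|k_3|$. It follows that
$$T\lesssim|k_3|+|k_4|,\qquad |k_j|\lesssim T\quad(j\ge4). \tag{D5}$$

Suppose that $T=o(\delta^4)$ and $\Delta k_j/\delta^4\to\gamma_j$ for $j\le3$. Then $u/\delta^4$ is bounded, and compactness of the directions makes it precompact in $\mathcal G$. Its moments identify the limit:
$$u/\delta^4\to\frac{g^{(4)}}{12}+\sum_{j\le3}\frac{(-1)^j\gamma_j}{j!}\,g^{(j)}\in\mathcal A. \tag{D6}$$

**Proof of (D1).** The condition $\|u\|\le\epsilon$ confines $(k_0,k_1,k_2)$ to a set of volume $O(\epsilon^3)$. It also forces $r|yz|\lesssim\epsilon$, a condition of volume $O(\epsilon\log^2(2/\epsilon))$. This gives the upper bound.

For the lower bound, take small $\epsilon$ and restrict to
$$\epsilon^{1/10}\le p\le\tfrac12,\qquad \epsilon^{2/5}\le y\le\epsilon^{1/3}.$$
Let $(\Delta k_0,\dots,\Delta k_3)/\epsilon$ range over a small fixed cube. Since $dz=dk_3/(3ry)$, this region has volume $\asymp\epsilon^4\log^2(1/\epsilon)$. On it, $T=O(\epsilon^{11/10})$.

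For $\epsilon\ge A\delta^4$, center the cube at the origin and use Eq. (D4). For $\epsilon=\theta\delta^4$, center it so that the limit in Eq. (D6) is the point of $\mathcal A$ nearest the origin. In both cases the region lies in $\{\|u\|\le\epsilon\}$. Monotonicity covers the remaining $\epsilon$.

**Proof of (D2).** By Eqs. (D4)–(D6), the points in question satisfy $T\asymp\delta^4$ and $r|yz|\lesssim T$. Hence $|y|\lesssim|z|$ or $|z|\lesssim|y|^3$. Integrating over $p$ and then over the constrained variable bounds their mass by a constant times
$$\delta^{12}\Big(\int_0^Az\min(1,\delta^4z^{-2})\,dz+\int_0^Ay^3\min(1,\delta^4y^{-4})\,dy\Big)\lesssim\delta^{16}\log\frac1\delta .$$

**Proof of (D3).** Put $y_*=\delta\,\big(3/(r(1-r))\big)^{1/4}$. Consider the region
$$\max_{j\le2}|\Delta k_j|\le M\epsilon,\quad |z|\le\frac{M\epsilon}{ry_*},\quad \Big|\frac{|y|}{y_*}-1\Big|\le\frac{M\epsilon}{\delta^4},\quad |\nu|y_*\le\frac{M\epsilon}{\delta^4}. \tag{D7}$$
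We show that it contains $\{\|u\|\le\epsilon\}$ for large $M$, and is contained in it for small $M$.

Suppose that $\|u\|\le\epsilon\le\theta_0\delta^4$. The formulas for $k_3$ and $k_4$, with Eq. (D5), give $r|yz|\lesssim\epsilon$ and $ry^4\asymp\delta^4$. Therefore
$$rz^2=\frac{(ry^2z)^2}{ry^4}\lesssim\epsilon .$$
For $j\ge3$, every monomial of $k_j$ containing $z$ is divisible by $ryz$ or $rz^2$. Setting $z=0$ thus changes $k_j$ by $O(\epsilon)$. At $z=0$, we have $k_4=-2\delta^4(y/y_*)^4$ and $|k_5|\asymp\delta^4|\nu|y_*$. This gives Eq. (D7).

Conversely, suppose that Eq. (D7) holds with $M$ small. If $|\nu|\le1/2$, then $y_*\asymp\delta$. Otherwise $y_*\le2M\theta_0$. So $y$ and $z$ are small, and the point lies in the box.

As above, $k_3=O(M\epsilon)$, and replacing $(y,z)$ by $(\pm y_*,0)$ changes each $k_j$ with $4\le j\le J$ by $O(M\epsilon)$. After this replacement, $k_4=-2\delta^4$. For $j\ge5$, $k_j$ is $\delta^4(\pm y_*)^{j-4}$ times a smooth function of $p\in[0,1]$, and it takes its true value at $p=1/2$. It therefore differs from that value by $O(\delta^4|\nu|y_*)=O(M\epsilon)$. Equation (D4) now gives $\|u\|\le\epsilon$.

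The volume of the region (D7) is comparable to
$$\epsilon^5\delta^{-4}\int_{|\nu|r^{-1/4}\lesssim\epsilon\delta^{-5}}\frac{dp}r\asymp\epsilon^5\delta^{-4}\log(1+\epsilon\delta^{-5}).\qquad∎$$

## Appendix E: Escaping components and the Bayes factor

In this appendix we use the window norm, set $\xi=0$, and put $\ell=\log(1/\delta)$. Let $f_0$ be the true curve.

**Shapes of a component.** For a component $G$ with parameters $(a,b,c)$, let $d$ be the distance from $c$ to the window. Define its effective width by $\omega=\|G\|_1^2/\|G\|^2$, with all norms taken on the window.

If $x_*$ maximizes $G$ on the window, log-concavity gives $G((x+x_*)/2)^2\ge G(x)G(x_*)$. Hence $\|G\|^2\ge\frac12\|G\|_\infty\|G\|_1$, and
$$\omega\lesssim\|G\|_1/\|G\|_\infty\lesssim\min\big(b^{-1/2},(bd)^{-1}\big). \tag{E1}$$

Every sequence of shapes $G/\|G\|$ therefore has a subsequence of one of two types. If $(b,bc)$ is bounded, it converges strongly to the exponential of a polynomial of degree at most two. Otherwise $\omega\to0$, and it converges weakly to zero.

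Suppose that $G_1+G_2\to g$. Positivity bounds both norms. Nonproportional exponentials of polynomials are linearly independent, so both weak limits are multiples of $g$. One limit is nonzero. That component converges strongly, and then so does the other.

Fix a box as in Sec. V. It follows that, when $\delta$ and $\|u\|$ are small, every point outside the box has the following form after relabeling:

- the parameters of $G_1$ are near those of $g$;
- $\rho=\|G_2\|$ is small;
- $(b_2,c_2)$ is outside the range of the box.

We call such points *outer*. By the same dichotomy, their shapes $G_2/\rho$ stay at a positive distance from $\mathcal P_4$.

**The one-component model.** Near $g$, single Gaussians form a smooth three-dimensional manifold with tangent space $\mathcal P_2$ at $g$. The single Gaussian with the mass, mean, and variance of $f_0$ equals $f_0+\delta^4g^{(4)}/12+O(\delta^6)$.

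Let $\psi$ be the best single-Gaussian approximation to $f_0$, and put $R=f_0-\psi$. Then $\|R\|\sim D_2\delta^4$, and $R/\delta^4$ converges uniformly to an element of $\mathcal P_4$. For $e=G_1-\psi$, orthogonality at $\psi$ gives $|(R,e)|\lesssim\|R\|\|e\|^2$. For $\kappa=\delta^{-8+o(1)}$, it follows that
$$Z^{(1)}\asymp\kappa^{-3/2}e^{-\kappa\|R\|^2/2}. \tag{E2}$$
For these $\kappa$, estimates (D1) and (D3) show that the box contributes $\delta^{16+o(1)}$ to $Z^{(2)}$.

Equation (E2) equals $\delta^{12+o(1)}$ at $\kappa\sim\kappa_{\rm r}$, and $\delta^{12+4\lambda+o(1)}$ at $\kappa=\lambda\kappa_{\rm c}$. This proves all Bayes factor statements for the truncated prior. It also proves the case $\lambda>1$ for the full prior.

**Volume under the full prior.** At outer points, $u=e+G_2-R$. The directions of $e$ and $R$ are nearly orthogonal and nearly lie in $\mathcal P_4$. The direction of $G_2$ stays away from $\mathcal P_4$. Therefore
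$$\|u\|\gtrsim\|e\|+\rho+\delta^4. \tag{E3}$$
Let $\omega$ now refer to $G_2$. Expanding the square and using $|(R,G_2)|\lesssim\delta^4\rho\sqrt\omega$ gives
$$\|u\|^2\ge\|R\|^2-A\delta^8\omega+(\|e\|^2+\rho^2)/A. \tag{E4}$$

For small $\epsilon$ and fixed $\eta>0$, the prior of $G_2$ satisfies
$$\Pr\{\rho\le\epsilon\}\ge e^{-A\sqrt{\log(1/\epsilon)}},\qquad \Pr\{\rho\le\epsilon,\ \omega\ge\eta\}=O(\epsilon). \tag{E5}$$
For the first bound, take $a\le1$, and take $b$ and $d^2$ to be large multiples of $\sqrt{\log(1/\epsilon)}$. For the second, Eq. (E1) bounds $b$ and $bd$, so $\rho\gtrsim ae^{-Ad}$. The density of $a$ is bounded, and $e^{Ad}$ is integrable under the prior of $c$.

Equations (E3)–(E5) and Appendix D now give three ranges.

- For $\epsilon\le\delta^4/A$, there are no outer points, so (D3) holds.
- For $\epsilon=\theta\delta^4$ with $0<\theta<D_2$, outer points have $\omega$ bounded below. Hence $V(\epsilon^2)=\delta^{16+o(1)}$.
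- For $\theta\delta^4\le\epsilon\le1$ with $\theta>D_2$, we have $\epsilon^3e^{-A\sqrt\ell}\lesssim V(\epsilon^2)\lesssim\epsilon^3$. For the lower bound, restrict $\|e\|$ and $\rho$ to a small multiple of $\epsilon$.

Thus Eq. (A2) holds, and so does Eq. (B3). On bounded multiplicative ranges of $t$, $\log V(t)$ changes by $o(\ell)$, apart from one jump of size $(4+o(1))\ell$ at $t\sim D_2^2\delta^8$.

Write $\kappa=2s\ell\delta^{-8}$. If $s\to0$ or $s\to\infty$, the noncritical argument of Appendix B gives $\Lambda=o(\ell^2)$. If $s$ has a positive finite limit, the same comparison shows that $\|u\|^2/\delta^8$ concentrates on $\{0,D_2^2\}$. Neighborhoods of these two values have weights with exponential rates $0$ and $4-sD_2^2$ on the scale $\ell$.

Both can carry positive limiting probability only if $s\to4/D_2^2$. In that case the two values of $X/\ell$ differ by $4$. By continuity, the probabilities are equal at some such $s$. Hence $\sup_\kappa\Lambda\sim4\ell^2$, with the peak at $\kappa\sim\kappa_{\rm c}$. This proves Theorem 3(a).

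**The Bayes factor below the peak.** Let $\kappa=\lambda\kappa_{\rm c}$ with $0<\lambda<1$. The box contributes $o(Z^{(1)})$ to $Z^{(2)}$, as do the points where $\|u\|$ is not small. By Eqs. (E3) and (E5), outer points with $\omega\ge\eta$ contribute $O(\kappa^{-2})=o(Z^{(1)})$.

For the other outer points, integrate over $G_1$ using Eqs. (E2) and (E4). Their contribution, divided by $Z^{(1)}$, is at most a constant times the prior mean of
$$\mathbf 1_{\{\omega<\eta\}}\exp\big(A\ell\omega-\kappa\rho^2/A\big),$$
where $A$ does not depend on $\eta$.

The part with $\rho>\delta^3$ tends to zero. The event $\{a<\delta\text{ or }b>\ell\}$ has probability $O(\delta^{1/10})$, so its part tends to zero once $A\eta<1/10$.

At the remaining points, $bd^2\ge\ell$. Otherwise $G_2\gtrsim\delta^{3/2}$ on an interval of length $1/\ell$ in the window, which contradicts $\rho\le\delta^3$. Equation (E1) then gives $\ell\omega\lesssim d$. The integrand is thus at most $e^{Ad}\mathbf 1_{\{\rho\le\delta^3\}}$, whose mean tends to zero by dominated convergence. Hence $Z^{(2)}/Z^{(1)}\to0$, which completes the proof of Theorem 3. ∎
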